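# The Price of Exploring without Variances: Tight Lower Bounds for Count-Based Bonuses in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2025) proved that value iteration with the bonus $c/N(s,a)$ attains the minimax regret in tabular reinforcement learning without estimating any variance. We determine how far this extends. Charge each episode the $p$-th power of its suboptimality, measured as a fraction of the horizon $H$. For $1\le p\le2$, the best total attainable with a non-increasing function of the visit count as the bonus is

$$\min\Big\{K^{\frac1{p+1}}(SA)^{\frac p{p+1}},\ \ H^{\frac{p(p-1)}2}K^{1-\frac p2}(SA)^{\frac p2}\Big\},$$

up to logarithms and an additive $S^2A$. Empirical variances give $K^{1-p/2}(SA)^{p/2}$. Ordinary regret, $p=1$, is therefore exactly the threshold beyond which counts stop being enough. The lower bound holds on a single MDP, even if the bonus function is redesigned before every episode by someone who knows that MDP. We also show that uniform-PAC and gap-dependent guarantees cost count-based bonuses a factor of up to $H$.

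## 1 Introduction

Minimax optimal value-iteration algorithms for tabular reinforcement learning have traditionally scaled their bonuses by an empirical variance (Azar et al., 2017; Zanette and Brunskill, 2019; Zhang et al., 2021). The algorithm EQO of Lee and Oh (2025) showed that this is unnecessary. Its bonus is $c/N(s,a)$, its regret is $\tilde O(H\sqrt{SAK}+HS^2A)$, and it also has a minimax optimal mistake-style PAC bound.

These guarantees come from different runs. The regret bound sets $c$ from the number of episodes, and the PAC bound sets it from the target accuracy. Variance-based algorithms obtain the regret bound and the PAC bounds for all accuracies in one run (Dann et al., 2019). In linear bandits, a cap on the bonus is enough to make quasi-optimism optimal in the worst-case and gap-dependent senses at once (Oh and Lee, 2026). *Can a better function of the visit count, or a better way of tuning it, do the same in reinforcement learning?*

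We show that it cannot, and we compute the loss. Our contributions are the following.

- **A trade-off between small and large mistakes.** A count-based learner that is rarely $\varepsilon$-suboptimal must make $\Omega\big(\frac{SA}{\Delta}\min\{\frac1\varepsilon,\frac H\Delta\}\big)$ mistakes of size $\Delta$ (Theorem 1, Corollary 1). The unrestricted rate is $SA/\Delta^2$. The bonus function may be randomized and may depend on all past data.
- **Step-dependent bonuses.** The trade-off persists, with $\min\{S,H\}$ in place of $H$, if every step of the episode has its own bonus function (Theorem 2).
- **Matching upper bounds.** One capped inverse-count bonus attains the trade-off for all $\Delta$ simultaneously (Theorem 3). This gives the exponents in Table 1.

**Table 1.** Worst-case rates, with values divided by $H$ and $\rho_k$ the suboptimality in episode $k$. Logarithms and additive terms $S^2A$ (for mistakes, $S^2A/\Delta$) are omitted.

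| Criterion | Best count-based bonus | With empirical variances |
|---|---|---|
| $\sum_k\rho_k$ | $\sqrt{SAK}$ (Lee and Oh, 2025) | $\sqrt{SAK}$ |
| $\sum_k\rho_k^p$, $1<p<2$, large $K$ | $H^{p(p-1)/2}K^{1-p/2}(SA)^{p/2}$ | $K^{1-p/2}(SA)^{p/2}$ |
| $\sum_k\rho_k^2$ | $\min\{K^{1/3}(SA)^{2/3},\,HSA\}$ | $SA$ |
| Mistakes of size $\Delta$, if also accurate at $\varepsilon$ | $\frac{SA}{\Delta}\min\{\frac1\varepsilon,\frac H\Delta\}$ | $SA/\Delta^2$ |
| Regret with gap $\Delta$ (preset bonuses, $S\ge H$) | $HSA/\Delta$ | $SA/\Delta$ |

### 1.1 Related Work

**Inverse-count bonuses.** Kolter and Ng (2009) showed that a fixed bonus decaying faster than $N^{-1/2}$ can abandon an optimal action forever. Our instances use this failure mode as one ingredient. Simchi-Levi et al. (2023) studied the capped bonus $\min\{c_1/N,c_2/\sqrt N\}$ in bandits, and Lee and Oh (2026) analyzed it in reinforcement learning.

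The closest lower bound is Theorem 4 of Oh and Lee (2026). It shows that their linear bandit algorithm, with preset coefficients, over-explores a noiseless instance unless its bonus is capped. We also place the cost on noiseless actions. Our bounds cover every shape and every adaptive tuning of the bonus, and they exhibit a horizon dependence that no cap removes.

**Criteria beyond regret.** Dann et al. (2017) introduced uniform-PAC bounds, and Dann et al. (2019) attained the minimax rate with empirical variances. Merlis and Mannor (2021) studied general functions of the gaps in bandits. Simchowitz and Jamieson (2019) proved gap-dependent upper bounds, together with a lower bound for a class of optimistic algorithms.

**Minimax regret.** The rate $H\sqrt{SAK}$ is unimprovable up to logarithms (Domingues et al., 2021). Recent work concerns those logarithms (Zamir et al., 2026; Chen, 2026). The separations proved here are polynomial.

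## 2 Preliminaries

### 2.1 Problem Setting

We use the time-homogeneous episodic model of Lee and Oh (2025), with $S$ states, $A\ge2$ actions, horizon $H$, transition kernel $P$ and mean reward $r$. **All rewards and values are divided by $H$.** In episode $k\le K$ the learner fixes a policy $\pi^k$, the environment supplies an initial state $s_1^k$, and the policy runs for $H$ steps. An *instance* is an MDP together with a rule for the initial states. Define

$$\rho_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k),\qquad M(\Delta)=\#\{k\le K:\rho_k\ge\Delta\},\qquad \mathcal R_p=\sum_{k\le K}\rho_k^p .$$

In the original units, the regret is $H\mathcal R_1$, and $M(\Delta)$ counts mistakes of size at least $H\Delta$.

### 2.2 Notations

$N(s,a)$, $\hat r$ and $\hat P$ are the visit count and the empirical model before the current episode. For a function $f$ on states, $Pf$ and $\mathrm{Var}(f)$ are its mean and variance under $P(\cdot|s,a)$. Their empirical versions are $\hat Pf$ and $\widehat{\mathrm{Var}}(f)$. We write $\bar H=\min\{S,H\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(SAHK)$.

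## 3 Algorithms: Count-Based Learners

> **Algorithm 1 (count-based learner).** In episode $k$:
> 1. Choose non-increasing functions $b_1^k,\dots,b_H^k:\{1,2,\dots\}\to[0,\infty)$ and an ordering of the actions.
> 2. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, set
> $$Q_h^k(s,a)=\hat r(s,a)+b_h^k(N(s,a))+\hat PV_{h+1}^k(s,a),\qquad V_h^k(s)=\min\{1,\max_aQ_h^k(s,a)\},$$
> with $Q_h^k(s,a)=\infty$ if $N(s,a)=0$.
> 3. Play $\pi_h^k(s)\in\arg\max_aQ_h^k(s,a)$, resolving ties by the ordering.

Step 1 may use the whole history, private randomness, $K$, and even the true MDP. In particular, it may use empirical variances to tune the functions. The restriction is that, at a given step, all pairs share one non-increasing function.

A learner is *step-independent* if $b_1^k=\dots=b_H^k$ for every $k$. It is *preset* if the choices in Step 1 are nonrandom and depend on neither the data nor the MDP. EQO is both, with $b^k_h(n)=c_k/n$.

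Lee and Oh clip $Q$ before maximizing and leave ties unspecified, so Step 3 is a valid implementation of their rule. Some convention is necessary. Otherwise a huge bonus would tie all actions, and the tie-breaking could run an arbitrary algorithm.

## 4 Theoretical Guarantees

### 4.1 Assumptions

We keep the assumptions of Lee and Oh (2025). Rewards and optimal values lie in $[0,1]$, and each reward has conditional mean $r(s,a)$ given the past and the current pair $(s,a)$. Our hard instances have independent rewards.

### 4.2 Lower Bounds

In both theorems, $0<\varepsilon\le1/300$ and $K\ge SA/\varepsilon^2$, and $c_0>0$ is an absolute constant.

**Theorem 1 (Step-independent bonuses).** *Let $S\ge4$ and $\varepsilon\le\Delta\le\min\{1/2,H\varepsilon/6\}$. There is an MDP with a fixed cyclic sequence of initial states on which every step-independent learner satisfies*

$$\frac{\mathbb E M(\varepsilon)}{K}+\frac{\varepsilon\Delta}{SA}\,\mathbb E M(\Delta)\ \ge\ c_0. \tag{1}$$

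**Theorem 2 (Step-dependent bonuses).** *Let $\varepsilon\le\Delta\le\min\{1/2,\bar H\varepsilon/30\}$. There is an MDP, with a rule that selects $s_1^k$ from the past and the functions $b_h^k$, on which every count-based learner satisfies (1). Against a preset learner, the initial states form a nonrandom sequence.*

**Discussion of Theorems 1 and 2.** Each theorem uses one MDP for all learners, so the obstacle is the form of the bonus and not a lack of information. For $S\le6$, the initial state in Theorem 1 is constant. The initial states in Theorem 2 are within the scope of the guarantees of EQO, and for a deterministic learner they are a function of the history.

### 4.3 Upper Bounds

Let $\ell=\log(10S^2AH^2K^2)$.

**Theorem 3.** *The following hold on every instance.*

*(a) Fix $\varepsilon\in(0,1]$ and run Algorithm 1 with $b(n)=8\min\{16\ell/(\varepsilon n),\sqrt{\ell/n}\}$. For all $\Delta\in[\varepsilon,1]$,*

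$$\mathbb EM(\Delta)\le C\ell^2\,\frac{SA}{\Delta}\Big(\min\Big\{\frac1\varepsilon,\frac H\Delta\Big\}+S\Big).$$

*(b) Replace the bonus by the variance-aware bonus $\inf_{0<\mu\le1/2}\big\{\mu\big(\hat r+\widehat{\mathrm{Var}}(V^k_{h+1})\big)+13\ell/(\mu N)\big\}$. For all $\Delta\in(0,1]$,*

$$\mathbb EM(\Delta)\le C\ell^2\,\frac{SA}\Delta\Big(\frac1\Delta+S\Big).$$

Neither algorithm is new. The first uses the capped bonus of Section 1.1, and the second uses a monotone Bernstein bonus in the style of Zhang et al. (2021). We prove these bounds because we need them under the assumptions of Section 4.1.

### 4.4 Consequences

Assume $S\ge4$ and $H\ge6$.

**Corollary 1 (Mistake bounds).** *Let $\varepsilon\le\Delta\le1/300$ and $K\ge SA/\varepsilon^2$. If a step-independent learner has $\mathbb EM(\varepsilon)\le c_0K/2$ on every instance, then on some instance*

$$\mathbb EM(\Delta)\ge c\,\frac{SA}{\Delta}\min\Big\{\frac1\varepsilon,\frac H\Delta\Big\}.$$

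Theorem 3(a) matches this bound up to logarithms whenever the minimum is at least $S$. A uniform-PAC learner is accurate at $\varepsilon=\Delta/H$ after polynomially many episodes. In the original units it therefore makes $\Omega(H^3SA/\epsilon^2)$ mistakes of size $\epsilon$. The bound of order $H^2SA/\epsilon^2$ proved for EQO can thus not hold for all $\epsilon$ in one run, however the bonus is modified within this class.

**Corollary 2 (Power losses).** *Let $p\in[1,2]$, $m=K/(SA)\ge300^3$ and*

$$\Phi_p=SA\cdot\min\big\{m^{1/(p+1)},\ H^{p(p-1)/2}\,m^{1-p/2}\big\}.$$

*On one instance, every step-independent learner has $\mathbb E\mathcal R_p\ge c\,\Phi_p$. On every instance, the learner of Theorem 3(a) with a suitable $\varepsilon$ has $\mathbb E\mathcal R_p=\tilde O(\Phi_p+S^2A)$, and the learner of Theorem 3(b) has $\mathbb E\mathcal R_p=\tilde O(SA\,m^{1-p/2}+S^2A)$.*

For $p\le1$ and large $K$, Jensen's inequality shows that EQO itself attains $\tilde O(SA\,m^{1-p/2})$. For every $p\in(1,2]$, counts lose a polynomial factor. When $m\le H^{p+1}$, even the exponent of $K$ is worse.

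If $\bar H\ge30$, the lower bounds of Corollaries 1 and 2 hold for all count-based learners with $\bar H$ in place of $H$.

**Corollary 3 (Gap-dependent regret).** *Let $\bar H\ge30$, $\Delta\le1/300$, $\varepsilon=30\Delta/\bar H$ and $K\ge SA/\varepsilon^2$. Suppose a preset learner has $\mathbb E\mathcal R_1<K\varepsilon/600$ on every instance. Then it has $\mathcal R_1\ge c\,\bar HSA/\Delta$ on a deterministic MDP whose nonzero gaps $V_h^*-Q_h^*$ all equal $\Delta$. On that instance, the learner of Theorem 3(b) has $\mathbb E\mathcal R_1=\tilde O(SA/\Delta+S^2A)$.*

Any learner with sublinear worst-case regret meets the hypothesis for large $K$. For $S\ge H$, the leading terms in the original units are $H^3SA/\mathrm{gap}$ and $H^2SA/\mathrm{gap}$.

### 4.5 Sketch of Analysis

**Forcing a large bonus.** Each instance contains an optimal action with a random reward, which we call the *gamble*. With constant probability, it looks worse than a safe action by $\varepsilon$ after $n\asymp\varepsilon^{-2}$ plays. To keep playing it, the learner must pay a premium of $\varepsilon$ at count $n$. By monotonicity, every pair with a smaller count receives that premium too.

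**Collecting the cost in large pieces.** Noiseless pairs must then also be played $n$ times, although one play reveals everything about them. We arrange for $L\asymp\Delta/\varepsilon$ of these plays to fall in the same episode, where their premiums add up to $\Delta$. This produces about $SAn/L\asymp SA/(\varepsilon\Delta)$ mistakes of size $\Delta$.

The total cost $SA/\varepsilon$ does not depend on $L$. Ordinary regret is therefore indifferent to the grouping, while any higher power is not.

**Step-dependent bonuses.** Such a learner could spread the plays thinly over many episodes, or raise its bonus only at the step where the gamble occurs. Theorem 2 prevents the first by making the learner commit to a corridor of $L$ states. It prevents the second by letting the gamble occur at any of $L$ steps.

## 5 Conclusion

Among power losses, cumulative regret is the most demanding one for which count-based bonuses are minimax optimal. For $1<p\le2$ they lose the factor given in Corollary 2, and the capped bonus is already the best step-independent choice.

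Two cases remain open. For step-dependent bonuses, our lower bound involves $\min\{S,H\}$, and it uses adaptive initial states unless the learner is preset. Also, the gamble pays a constant fraction of the largest value in one step. The assumptions of Lee and Oh allow this, but the narrower uniform-reward setting does not.

# Appendix

## A Definitions and the Underestimation Event

For the lower bounds, set $t=\lfloor(300\varepsilon)^{-2}\rfloor\ge1$ and $n=64t$. Then

$$t\ge\frac1{180000\,\varepsilon^2},\qquad n+t\le\frac1{1000\,\varepsilon^2}.$$

A gamble pays $0$ or $1/2$ with equal probability. We draw its rewards $X_1,X_2,\dots$ in advance and write $\bar X_j$ for the mean of the first $j$.

We set $b(0)=\infty$. If all actions at a state have the same deterministic successor, the learner there maximizes the *index* $\hat r+b(N)$. The state $\bot$ and all unused states are absorbing, with reward zero.

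**Lemma 1.** *The event $G=\{\bar X_j<\frac14-2\varepsilon\text{ for all }n\le j<n+t\}$ has probability at least $1/15$.*

*Proof.* The process $Z_j=\sum_{i\le j}(4X_i-1)$ is a simple random walk. Since $\mathbb EZ_n^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr(Z_n^2\ge n/4)\ge3/16$. By symmetry, $\Pr(Z_n\le-4\sqrt t)\ge3/32$.

Independently, Kolmogorov's inequality gives $\max_{j\le t}|Z_{n+j}-Z_n|<2\sqrt t$ with probability at least $3/4$. Both events hold with probability at least $9/128>1/15$. In that case, for $n\le j<n+t$,

$$\bar X_j-\frac14=\frac{Z_j}{4j}\le-\frac1{130\sqrt t}<-2\varepsilon.\qquad\square$$

## B Proof of Theorem 1

**The instance.** Let $L=2\Delta/\varepsilon\in[2,H/3]$. Choose $q\in[0,1]$ with $\sum_{j=0}^{\lfloor H/2\rfloor-1}q^j=L$. The MDP consists of $\bot$ and $I=\lfloor(S-1)/3\rfloor\ge S/6$ copies of the following three states.

| State | Actions and rewards | Next state |
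|---|---|---|
| $z$ | one *safe* action paying $\frac14-\varepsilon$; $A-2$ *decoys* paying $\frac14-2\varepsilon$; one gamble | $u$ |
| $u$ | one *good* action paying $\varepsilon/2$; $A-1$ *bad* actions paying $0$ | $w$ |
| $w$ | all actions pay $0$ | $u$ with probability $q$, otherwise $\bot$ |

The initial states cycle through the copies of $z$. All optimal values are at most $\frac14+\Delta+\frac\varepsilon2\le1$.

The number of visits to $u$ in an episode has mean $L$ and is independent of the past and of the policy. Since the learner is step-independent, it plays the same action at all these visits. Call an episode *bad* if that action is bad.

A bad episode has $\rho_k\ge L\varepsilon/2=\Delta$. An episode that does not play the gamble has $\rho_k\ge\varepsilon$.

Fix one copy, and count only its episodes, of which there are at least $K/(2I)$. Let $F$ be the number that do not play the gamble, $B$ the number of bad ones, and $Y$ the total number of plays of bad actions. Then $\mathbb EY=L\,\mathbb EB$.

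**Lemma 2.** *On the event $G$ for this copy, at least one of the following holds:*

$$F\ge\frac K{4I},\qquad B\ge\frac{(A-1)t}2,\qquad Y\ge(A-1)n.$$

*Proof.* Suppose the first two fail. The gamble is then played more than $K/(4I)\ge n+t$ times.

Consider the play at which its count is $n+t-1$. On $G$, its empirical mean is strictly below the reward of the decoys, and yet its index is at least theirs. By monotonicity of the bonus, every decoy has count at least $n+t$ at that time. Hence each of the $A-1$ non-safe actions is played at every count in $[n,n+t)$. Call these $(A-1)t$ episodes *probes*.

In a probe, the chosen action has count at least $n$ and empirical mean at most $\frac14-2\varepsilon$. Its index is at least that of the safe action. The bonus $b$ of that episode therefore satisfies

$$b(n)\ge b(N_{\rm safe})+\varepsilon, \tag{2}$$

and in particular $N_{\rm safe}\ge1$.

Since $B<(A-1)t/2$, some probe is not bad. Take the last such probe. It is preceded by at least $(A-1)t-B-1$ probes, and also by the first play of the gamble. So it is preceded by more than $B$ non-safe plays.

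Let $k'$ be the number of earlier episodes of this copy. Then $N_{\rm safe}\le k'-B$. Every episode that is not bad plays the good action at least once, so $N_{\rm good}\ge k'-B\ge N_{\rm safe}$.

In this probe the good action maximizes the index at $u$. For every bad action $a$, inequality (2) gives

$$b(N(u,a))\le\frac\varepsilon2+b(N_{\rm good})\le\frac\varepsilon2+b(N_{\rm safe})<b(n).$$

Thus $N(u,a)>n$ for all $A-1$ bad actions, and $Y\ge(A-1)n$. $\square$

*Proof of Theorem 1.* By Lemmas 1 and 2, Markov's inequality and $L\ge2$,

$$\frac1{15}\le\frac{4I}K\mathbb EF+\frac{2\,\mathbb EB}{(A-1)t}+\frac{L\,\mathbb EB}{(A-1)n}\le\frac{4I}K\mathbb EF+\frac{2L}{(A-1)t}\mathbb EB.$$

Summed over the copies, the variables $F$ total at most $M(\varepsilon)$, and the variables $B$ total at most $M(\Delta)$. Averaging over the copies gives

$$\frac1{15}\le\frac4K\mathbb EM(\varepsilon)+\frac{2L}{I(A-1)t}\mathbb EM(\Delta).$$

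The last coefficient is at most $C\varepsilon\Delta/(SA)$, which proves (1). $\square$

## C Proof of Theorem 2

**The instance.** Let $L=\lceil4\Delta/\varepsilon\rceil$, so that $4\le L\le5\Delta/\varepsilon\le\bar H/6$. Let $I=\lfloor S/(L+1)\rfloor-2$. Since $S/(L+1)\ge4.8$, we have $S/(4L)\le I\le S/5$.

The MDP uses $(I+2)(L+1)\le S$ states, including $\bot$. All transitions are deterministic, and unspecified rewards are zero.

- A delay line $d_L\to\dots\to d_1\to z\to\bot$. At $z$, actions $1,\dots,A-1$ are *safe* and pay $\frac14-\varepsilon$. Action $A$ is a gamble.
- A good corridor $y_1\to\dots\to y_L\to\bot$. Every action at $y_L$ pays $2\Delta$.
- For each $i\le I$, a fork $u_i$ and a bad corridor $x_{i,1}\to\dots\to x_{i,L}\to\bot$. At $u_i$, actions $1,\dots,A-1$ are *bad*: they pay $\Delta$ and lead to $x_{i,1}$. Action $A$ is *good* and leads to $y_1$.

Every return lies in $[0,1]$. An episode started at $d_j$ reaches $z$ at step $j+1$, and it has $\rho_k=\varepsilon$ if it plays a safe action there. An episode started at a fork is at position $j$ of a corridor at step $j+1$. It has $\rho_k=\Delta$ if it plays a bad action at the fork.

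**The initial states.** Set $T=\lceil K/20\rceil$ and $\nu=\lceil T/(A-1)\rceil$. Call episode $k$ *timid* if

$$b^k_{j+1}(n)<b^k_{j+1}(\nu)+\varepsilon\quad\text{for some }j\le L,$$

and *bold* otherwise. A fork is *open* while its bad actions have been played fewer than $An$ times in total.

A timid episode starts at $d_j$, for the least such $j$. A bold episode starts at the first open fork, or at $\bot$ if no fork is open.

**Lemma 3.** *If at least $T$ episodes are timid and $G$ holds, then $M(\varepsilon)\ge K/40$.*

*Proof.* In each of the first $T$ timid episodes, some safe action has count at most $\nu$. Suppose the gamble has count $n$ in such an episode. Its index at step $j+1$ is then below

$$\tfrac14-2\varepsilon+b^k_{j+1}(n)<\tfrac14-\varepsilon+b^k_{j+1}(\nu),$$

and the right side is at most the index of that safe action. So the gamble is played at most $n$ times in these episodes, and $M(\varepsilon)\ge T-n\ge K/40$. $\square$

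**Lemma 4.** *If fewer than $T$ episodes are timid, then bad actions are played in $IAn\ge c\,SA/(\varepsilon\Delta)$ episodes.*

*Proof.* Suppose some fork is still open at the end. Then at least $19K/20$ episodes are bold and start at an open fork. At most $IAn$ of them play a bad action. We claim that each of the others, starting at $u_i$, is of one of three types:

1. $N(u_i,A)\le\min_{a<A}N(u_i,a)$.
2. At some $y_j$, the action played has count less than $n$.
3. At $L/2$ or more of the states $y_j$, the action played has count less than $\nu$.

Suppose such an episode is of none of these types. Put

$$\Sigma=\sum_{j\le L}b^k_{j+1}(n)+V^k_{L+2}(\bot).$$

Rewards and bonuses are nonnegative, so clipping at each step of a corridor is the same as clipping the total once.

Since $u_i$ is open, each $x_{i,j}$ has an action with count less than $n$. Hence $V_2^k(x_{i,1})\ge\min\{1,\Sigma\}$.

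At each $y_j$, the action played has bonus at most $b^k_{j+1}(n)$, because type 2 fails. For more than $L/2$ values of $j$, its bonus is at most $b^k_{j+1}(\nu)\le b^k_{j+1}(n)-\varepsilon$, because type 3 fails and the episode is bold. Therefore

$$V_2^k(y_1)\le\min\{1,\ \Sigma-L\varepsilon/2+2\Delta\}\le V_2^k(x_{i,1}).$$

Because type 1 fails, some bad action has a smaller count than the good action. It has at least as large a bonus, at least as large a continuation value, and a larger reward. The good action is then not chosen. This contradiction proves the claim.

We now count the three types.

- A type 1 episode increments $N(u_i,A)$ while that count is below $An$. There are at most $IAn$ of them.
- A type 2 episode increments one of the $LA$ counts in the good corridor while it is below $n$. There are at most $LAn$ of them.
- A type 3 episode increments at least $L/2$ of those counts while they are below $\nu$. There are at most $2A\nu\le4T+2A$ of them.

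Using $2I+L\le S$ and $K\ge SA/\varepsilon^2$, we obtain

$$\frac{19K}{20}\le(2I+L)An+4T+2A\le\frac K{1000}+\frac K5+4+2A<\frac K4,$$

which is impossible. So no fork is open at the end. Finally, $IAn\ge SAn/(4L)\ge c\,SA/(\varepsilon\Delta)$. $\square$

*Proof of Theorem 2.* On $G$, Lemmas 3 and 4 give $M(\varepsilon)\ge K/40$ or $M(\Delta)\ge c\,SA/(\varepsilon\Delta)$. Lemma 1 then yields (1).

For a preset learner, the set of timid episodes is nonrandom. The counts and values at the forks, in the corridors and at $\bot$ do not depend on the rewards at $z$. Hence the initial states are nonrandom. $\square$

## D Proof of Theorem 3

### D.1 High-probability Event

Put $\lambda=\varepsilon/16$ and $W_h=(1-2\lambda)V_h^*+\frac\lambda2(V_h^*)^2$. This is the quasi-optimism potential of Lee and Oh (2025). For part (b), take $\varepsilon=1$ in this definition. Since $W_h$ is a $1$-Lipschitz function of $V_h^*$, we have $\mathrm{Var}(W_h)\le\mathrm{Var}(V_h^*)$. Also $0\le W_h\le1$ and $W_h\ge V_h^*-2\lambda$.

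We use Freedman's inequality in the following form. The average of $N$ martingale differences, bounded by $1$ and with conditional variances at most $\sigma^2$, has absolute value at most $\sqrt{2\sigma^2\ell/N}+2\ell/(3N)$ with probability at least $1-2e^{-\ell}$. For every $\mu\in(0,1]$, this bound is at most $\mu\sigma^2+2\ell/(\mu N)$.

A union bound over pairs and counts gives an event $\mathcal E$ of probability at least $1-1/K$ on which

$$|\hat r-r|\le\mu r+\frac{2\ell}{\mu N},\qquad|(\hat P-P)f|\le\mu\mathrm{Var}(f)+\frac{2\ell}{\mu N}. \tag{3}$$

These hold for all episodes, all visited pairs $(s,a)$ and all $\mu\in(0,1]$. Here $f$ ranges over $V_{h+1}^*$, $W_{h+1}$ and $(V^*_{h+1}-PV^*_{h+1}(s,a))^2$ for $h\le H$, and over indicators of states.

Write $v=\mathrm{Var}(V_{h+1}^*)$. On $\mathcal E$, for all $f$ with values in $[0,1]$ and all $D$ with values in $[-1,1]$,

$$|(\hat P-P)D|\le\frac{\mathrm{Var}(D)}{32}+\frac{64S\ell}N,\qquad\widehat{\mathrm{Var}}(f)\le2\mathrm{Var}(f)+\frac{2S\ell}N, \tag{4}$$

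$$r\le2\hat r+\frac{8\ell}N,\qquad v\le2\widehat{\mathrm{Var}}(V^*_{h+1})+\frac{32\ell}N. \tag{5}$$

For the first part of (4), apply (3) to the indicator of $s'$ with $\mu=|D(s')-PD|/32$, multiply by $|D(s')-PD|$, and sum over $s'$. For the second part, use $\widehat{\mathrm{Var}}(f)\le\hat P(f-Pf)^2$ and $\hat P(s')\le2P(s')+2\ell/N$.

The first part of (5) is (3) with $\mu=1/2$. For the second part, let $g=(V_{h+1}^*-PV_{h+1}^*)^2$ and $x=(\hat P-P)V^*_{h+1}$, so that $\widehat{\mathrm{Var}}(V_{h+1}^*)=\hat Pg-x^2$. Since $\mathrm{Var}(g)\le v$, inequality (3) with $\mu=1/4$ gives $\hat Pg\ge\frac34v-8\ell/N$ and $x^2\le|x|\le\frac14v+8\ell/N$.

### D.2 Quasi-optimism

**Lemma 5.** *On $\mathcal E$, we have $V_h^k\ge V_h^*-\varepsilon/8$ in part (a) and $V_h^k\ge V_h^*$ in part (b).*

*Proof.* We use backward induction on $h$. Consider the pair $(s,\pi_h^*(s))$. If it is unvisited, then $V_h^k(s)=1$ and there is nothing to prove.

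(a) We show that $V_h^k\ge W_h$. The Bellman equation gives $V_h^*(s)^2-(PV^*_{h+1})^2\le2r$. Hence

$$r+PW_{h+1}-W_h(s)=2\lambda r+\frac\lambda2\big(v+(PV_{h+1}^*)^2-V_h^*(s)^2\big)\ge\frac\lambda2(r+v).$$

By (3), the error $r-\hat r+(P-\hat P)W_{h+1}$ is at most $\mu(r+v)+4\ell/(\mu N)$.

With $\mu=\lambda/2$, this is at most $\frac\lambda2(r+v)+8\ell/(\lambda N)$. The error is also at most $8\sqrt{\ell/N}$. For $N\ge\ell$, take $\mu=\sqrt{\ell/N}$ and use $r+v\le2$. For $N<\ell$, use that the error is at most $2$.

In either branch of the bonus, $\hat r+b(N)+\hat PW_{h+1}\ge W_h(s)$. The induction hypothesis completes the step.

(b) For $\mu\le1/2$, the map $f\mapsto\hat Pf+\mu\widehat{\mathrm{Var}}(f)$ is non-decreasing on $[0,1]^S$, since its partial derivatives are $\hat P(s')\big(1+2\mu(f(s')-\hat Pf)\big)\ge0$. We may therefore replace $V^k_{h+1}$ by $V_{h+1}^*$. By (3) at $\mu/2$ and by (5),

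$$r-\hat r+(P-\hat P)V_{h+1}^*\le\mu\big(\hat r+\widehat{\mathrm{Var}}(V_{h+1}^*)\big)+\frac{20\mu\ell}N+\frac{8\ell}{\mu N}.$$

The last two terms sum to at most $13\ell/(\mu N)$. Taking the infimum over $\mu$ completes the step. $\square$

### D.3 Bounding the Regret of One Episode

Let $U_k$ be the expectation of $\min\{1,\sum_h1/N(s_h,a_h)\}$ over a trajectory of $\pi^k$ from $s_1^k$, where $1/0=\infty$.

**Lemma 6.** *Work on $\mathcal E$. Let $\kappa\in[0,1]$, $\mu\in(0,1/64]$ and $\Gamma\ge0$. Suppose that $V_h^k\ge V_h^*-\kappa$ for all $h$, and that every bonus of a visited pair is at most $\mu\big(\hat r+\widehat{\mathrm{Var}}(V_{h+1}^k)+1/H\big)+\Gamma/N$. Then*

$$\rho_k\le2\kappa+38\mu+(2\Gamma+8\ell/\mu+132S\ell)\,U_k.$$

*Proof.* Let $\tau$ be the first step $h$ with $\sum_{j\le h}1/N(s_j,a_j)>1$, or $H+1$ if there is none. Write $\langle\xi\rangle=\mathbb E\sum_{h<\tau}\xi_h$, where the expectation is over the trajectory. Then

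$$\Pr(\tau\le H)\le U_k,\qquad\langle1/N\rangle\le U_k,\qquad\langle r\rangle\le V_1^{\pi^k}(s_1^k)\le1.$$

Put $e_h=[V_h^k(s_h)-r-PV_{h+1}^k]_+$. Telescoping $V^k$ up to time $\tau$ gives

$$\rho_k\le\kappa+\langle e\rangle+U_k. \tag{6}$$

Next we bound the total variances, following the variance decomposition of Lee and Oh (2025). For functions $f_h$ with values in $[0,\beta]$,

$$\mathrm{Var}(f_{h+1})=Pf_{h+1}^2-f_h(s_h)^2+\big(f_h(s_h)-Pf_{h+1}\big)\big(f_h(s_h)+Pf_{h+1}\big).$$

Summing over $h<\tau$ gives

$$\langle\mathrm{Var}(f_{h+1})\rangle\le\mathbb Ef_\tau(s_\tau)^2+2\beta\big\langle[f_h(s_h)-Pf_{h+1}]_+\big\rangle.$$

For $f=V^*$, the differences are at least $r\ge0$ and telescope to at most $1$. So $\langle v\rangle\le3$.

For $f=D+\kappa$ with $D=V^k-V^*$, we have $\beta=2$ and $f_{H+1}=\kappa$, and the differences are at most $e_h$. So

$$\langle\mathrm{Var}(D_{h+1})\rangle\le\kappa^2+4U_k+4\langle e\rangle.$$

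For $h<\tau$, the quantity $e_h$ is at most the bonus plus $|\hat r-r|+|(\hat P-P)V^*_{h+1}|+|(\hat P-P)D_{h+1}|$. Apply (3) and (4), together with $\hat r\le2r+2\ell/N$ and $\mathrm{Var}(V_{h+1}^k)\le2v+2\mathrm{Var}(D_{h+1})$. This gives

$$e_h\le\mu\Big(3r+5v+\frac1H\Big)+\frac18\mathrm{Var}(D_{h+1})+\frac{\Gamma'}N,\qquad\Gamma'=\Gamma+\frac{4\ell}\mu+65S\ell.$$

Summing,

$$\langle e\rangle\le19\mu+\tfrac18\big(\kappa^2+4U_k+4\langle e\rangle\big)+\Gamma'U_k.$$

Solving for $\langle e\rangle$ and substituting in (6) proves the lemma. $\square$

*Proof of Theorem 3.* Write $N^k$ for the counts before episode $k$. The realized value of $\min\{1,\sum_h1/N^k(s_h,a_h)\}$ is at most $\sum_{s,a}\min\{1,(N^{k+1}-N^k)/N^k\}$, where the sum is over the pairs visited in episode $k$.

The first episode that visits a pair contributes $1$. The later ones contribute at most $2\log(KH)$ in total, because $\min\{1,x\}\le2\log(1+x)$. Hence $\mathbb E\sum_kU_k\le SA\ell$.

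Take $\mu=\Delta/152$. In part (b), Lemma 6 applies with $\kappa=0$ and $\Gamma=13\ell/\mu$. In part (a), it applies with $\kappa=\varepsilon/8\le\Delta/8$ and $\Gamma=\min\{128\ell/\varepsilon,\,16H\ell/\mu\}$, because $8\sqrt{\ell/N}\le\mu/H+16H\ell/(\mu N)$.

In both cases $2\kappa+38\mu\le\Delta/2$. On $\mathcal E$, it follows that

$$\mathbf 1\{\rho_k\ge\Delta\}\le\frac2\Delta(2\Gamma+8\ell/\mu+132S\ell)\,U_k.$$

Sum over $k$ and take expectations. The complement of $\mathcal E$ contributes at most $1$. In part (a), note that $1/\Delta\le\min\{1/\varepsilon,H/\Delta\}$. This gives both bounds. $\square$

## E Proofs of the Corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon'=\max\{\varepsilon,6\Delta/H\}\le\Delta$. Since $M(\varepsilon')\le M(\varepsilon)$, inequality (1) gives $\mathbb EM(\Delta)\ge c_0SA/(2\varepsilon'\Delta)$. $\square$

*Proof of Corollary 2.* Let $\varepsilon=\min\{m^{-1/(p+1)},(H^{p-1}/m)^{1/2}\}$. Then $\varepsilon\le1/300$, $m\varepsilon^2\ge1$, and

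$$\Phi_p=K\varepsilon^p=\frac{SA}\varepsilon\min\{1,H\varepsilon\}^{p-1}.$$

Apply Theorem 1 with $\Delta=\min\{1/2,H\varepsilon/6\}$. One of the two terms in (1) is at least $c_0/2$, so

$$\mathbb E\mathcal R_p\ge\frac{c_0}2\min\Big\{K\varepsilon^p,\ \frac{SA\Delta^{p-1}}\varepsilon\Big\}\ge c\,\Phi_p.$$

For the upper bounds, use

$$\mathcal R_p\le K\varepsilon^p+\sum_{\Delta}(2\Delta)^pM(\Delta),$$

where $\Delta$ runs over those of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are at most $1$. For $p\in[1,2]$ and $\Delta\le1$,

$$\Delta^{p-1}\min\{1/\varepsilon,H/\Delta\}\le\varepsilon^{-1}\min\{1,H\varepsilon\}^{p-1}.$$

By Theorem 3(a), each term therefore has expectation $\tilde O(\Phi_p+S^2A)$. For Theorem 3(b), use the same decomposition with $\varepsilon=m^{-1/2}$, together with $\Delta^{p-2}\le\varepsilon^{p-2}$. $\square$

The step-dependent versions of the two lower bounds follow in the same way from Theorem 2, with $\bar H/30$ in place of $H/6$.

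*Proof of Corollary 3.* Run the learner on the instance of Appendix C. The number of timid episodes is nonrandom. If it were at least $T$, Lemmas 1 and 3 would give $\mathbb E\mathcal R_1\ge K\varepsilon/600$, contrary to the hypothesis. So Lemma 4 applies.

Now replace the gamble by another safe action, and keep the same initial states. The resulting MDP is deterministic, and all its gaps are $0$ or $\Delta$. The learner behaves as before at the forks. Hence

$$\mathcal R_1\ge\Delta\cdot\frac{c\,SA}{\varepsilon\Delta}=\frac{c\,\bar HSA}{30\Delta}.$$

On this instance $\mathcal R_1=\Delta M(\Delta)$ for every learner, so Theorem 3(b) gives the upper bound. $\square$
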